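# On asymptotics of deflation-based FastICA and the minimum distance index in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance index $\hat D$ is a standard measure of accuracy in independent component analysis. For a fixed number $p$ of sources, $n(p-1)\hat D^2$ is known to converge to a weighted sum of chi squared variables. We study deflation-based FastICA when $p$ grows with the sample size $n$. For sources with exponential tails our results hold for all $p\le n/(\log n)^C$, a range that is optimal up to the logarithmic factor. We prove that the estimating equations have a locally unique solution, that it has a linear expansion, and that the centered index still follows the centered chi squared law. The mean of the index, however, is shifted by a term of order $p^3/n$, which we compute. When its coefficients stay away from zero, the classical limit theorem holds if and only if $p^2/n\to0$.

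## 1 Introduction

Independent component analysis (ICA) starts from the model
$$x=\Omega z,\tag{1}$$
where $\Omega$ is a nonsingular $p\times p$ matrix and the sources $z_1,\dots,z_p$ are independent with mean zero and variance one. An estimate $\hat\Gamma$ of $\Omega^{-1}$, computed from $n$ observations, is judged by its gain matrix $\hat G=\hat\Gamma\Omega$. A common summary is the minimum distance index
$$\hat D=(p-1)^{-1/2}\inf_{C\in\mathcal C}\|C\hat G-I_p\|,$$
where $\mathcal C$ consists of the permutation matrices multiplied by nonsingular diagonal matrices and $\|\cdot\|$ is the Frobenius norm. We write $W=n(p-1)\hat D^2$.

Ilmonen, Nordhausen, Oja and Ollila (2012), hereafter INOO, proved two limit theorems for fixed $p$. Their Theorem 2.2 linearizes the deflation-based FastICA estimate of Hyvärinen and Oja (1997), assuming consistency and the validity of a Taylor expansion. Their Theorem 4.2 shows that $W$ converges to a weighted sum $Q$ of chi squared variables whenever $\hat\Gamma$ is asymptotically normal. The limiting variances for FastICA are due to Ollila (2010). Other versions of FastICA were treated by Miettinen et al. (2014, 2017) and Wei (2015), and the index was extended to complex and rectangular models by Lietzén et al. (2020). All of this work keeps $p$ fixed.

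For growing $p$, the closest work is that of Auddy and Yuan (2023). They find minimax rates and, for $n$ at least of order $p^2$, normal approximations for linear and bilinear forms of a modified kurtosis-based estimate. Results of this kind do not determine the law of $W$. The mean of $W$ has order $p^2$ and its standard deviation has order $p$, so a relative error $1/p$ in the variances already matters. We know of no earlier limit law for the index in growing dimension.

We extend both theorems of INOO, for deflation-based FastICA, to almost linear dimension. We also find where the classical law of $W$ stops being valid. Thresholds of a similar nature for likelihood statistics go back to Portnoy (1988). Our proofs use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp (2016), Lindeberg's method and the expansion of von Mises (1947). The idea of passing concentration through products and contractive fixed point equations appears in Louart and Couillet (2018) and Louart (2020). We develop a discrete version that needs no smoothness or symmetry of the source distributions.

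Section 2 treats the estimate and Section 3 the index. Section 4 is a summary, and the proofs are in the Appendix.

## 2 Deflation-based FastICA in growing dimension

### 2.1 Estimating equations and assumptions

Let $P$ denote the distribution of $z$, let $P_n$ denote sample averages, and put $y=\hat\Gamma(x-\bar x)$. The deflation-based FastICA equations with nonlinearities $g_1,\dots,g_{p-1}$ are
$$P_n[yy^T]=I_p,\qquad P_n[g_k(y_k)y_l]=0\quad(k<l).\tag{2}$$
Write $\mu_k=Eg_k(z_k)$, $\lambda_k=E[g_k(z_k)z_k]$ and $\delta_k=Eg_k'(z_k)$. The dimension $p\ge2$, the distributions and the nonlinearities may all depend on $n$. For constants $M,M_0\ge1$ we assume:

* **(A1)** $g_k\in C^4$ and $|g_k^{(r)}(t)|\le M(1+|t|)^{M_0}$ for $0\le r\le4$.
* **(A2)** $E|z_k|^{8M_0+8}\le M$ for $k\le p$.
* **(A3)** $|\lambda_k-\delta_k|\ge1/M$ for $k<p$.

Condition (A1) covers *pow3*, *tanh* and *gauss*. The sources may be skewed or discrete, and the last one may be Gaussian.

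Choose $K\ge2$ with $\Pr(|z_k|>K)\le n^{-40}$ for all $k$, and put
$$\ell=K\log n,\qquad\varepsilon=\sqrt{p/n}.$$
The constants $c_0,C_0,C,n_0$ depend only on $M$ and $M_0$, and $C$ may change from line to line. Our last assumption is:

* **(A4)** $n\ge n_0$ and $p\le n/\ell^{C_0}$.

**Remark 2.1.** If $E\exp(|z_k|^\theta)$ is uniformly bounded for some $\theta>0$, then (A4) allows $p\le n/(\log n)^{C'}$, with $C'$ depending also on $\theta$. If only the $q$th moments are uniformly bounded, it allows $p\le n^{1-C/q}$. For $p\ge n$ the equations (2) have no solution.

### 2.2 Limiting behavior

For $k<p$ define
$$h_k(t)=\frac{g_k(t)-\mu_k-\delta_kt}{\lambda_k-\delta_k},\qquad\phi_k(t)=t-h_k(t),\qquad\alpha_k=E\phi_k(z_k)^2 .$$
Evaluated at $z_k$, these functions satisfy
$$Eh_k=Eh_k'=E\phi_k=E[\phi_kz_k]=0,\qquad E[h_kz_k]=E\phi_k'=1.$$
Put $\Lambda=-P_n\psi$, where
$$\psi_{kk}=\tfrac12(z_k^2-1),\qquad\psi_{kl}=\phi_k(z_k)z_l,\qquad\psi_{lk}=h_k(z_k)z_l\quad(k<l).$$
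This is the linear term of INOO, with the sign below the diagonal as in Miettinen et al. (2017, Theorem 1).

**Definition 2.1.** A solution of (2) is *regular* if every row of $\hat G-I_p$ has norm at most $c_0$ and all $np$ estimated source values are at most $\ell$ in absolute value. The second requirement is dropped if $|g_k'|\le M$ for all $k$.

For fixed $p$, every consistent solution is regular with probability tending to one.

**Theorem 2.1.** *Assume (A1)–(A4). With probability at least $1-n^{-30}$ there is exactly one regular solution, and*
$$\|\hat G-I_p\|_{op}\le\ell^C\varepsilon,\qquad\|\hat G-I_p-\Lambda\|_{op}\le\ell^C\varepsilon^2 .$$
*There is also a nonrandom $\mathcal B$ with $\|\mathcal B\|_{op}\le\ell^C\varepsilon^2$ such that, for each nonrandom $A$ with $\|A\|=1$,*
$$\sqrt n\,\big|\langle A,\hat G-I_p-\Lambda-\mathcal B\rangle\big|\le\ell^C\varepsilon$$
*with probability at least $1-n^{-30}$.*

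Thus errors do not accumulate over the $p-1$ deflation steps. From now on $\hat\Gamma$ is the regular solution if there is exactly one, and an arbitrary nonsingular matrix otherwise.

## 3 The minimum distance index

### 3.1 Asymptotic behavior

Off-diagonal elements of $\psi$ that belong to different pairs $\{k,l\}$ are uncorrelated. For $k<l$, the elements $\psi_{kl}$ and $\psi_{lk}$ have variances $\alpha_k$ and $1+\alpha_k$ and covariance $-\alpha_k$. The limit in Theorem 4.2 of INOO is therefore
$$Q=\sum_{k<p}\big(\delta_k^+\chi^2_{k,+}+\delta_k^-\chi^2_{k,-}\big),\qquad\delta_k^\pm=\alpha_k+\tfrac12\pm\sqrt{\alpha_k^2+\tfrac14},$$
where the $\chi^2_{k,\pm}$ are independent chi squared variables with $p-k$ degrees of freedom. Write $\mathrm{off}(A)=A-\mathrm{diag}(A)$.

**Theorem 3.1.** *Assume (A1)–(A4). With probability at least $1-n^{-30}$,*
$$\big|W-n\|\mathrm{off}\,\Lambda\|^2-(EW-EQ)\big|\le\ell^Cp\,\varepsilon .\tag{3}$$
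*Moreover,*
$$\sup_t\big|\Pr(W-EW\le t)-\Pr(Q-EQ\le t)\big|\le C(p/n)^{1/14}.\tag{4}$$

In the whole range (A4), the dimension thus affects the classical law only through a shift.

### 3.2 The shift

With $\phi=\phi_k$, $z=z_k$ and $\alpha=\alpha_k$, define
$$\begin{aligned}
\omega_k&=E(\phi'-1)^2,\\
\xi_k&=E[(\phi+\alpha z)(\phi''-z\phi')-\alpha(\phi'''-z\phi'')],\\
\eta_k&=E[(\phi+\alpha z)\phi\phi'-\alpha\phi\phi''].
\end{aligned}$$
For $j<k<p$ put
$$\beta_{jk}=4\alpha_j(\xi_j+3\omega_j+2)-8\eta_j+(1+\alpha_j)(\alpha_j+2\alpha_k+2\xi_k+2\omega_k).$$

**Theorem 3.2.** *Assume (A1)–(A4), and let $b_n=n^{-1}\sum_{j<k<p}(p-k)\beta_{jk}$. Then*
$$|EW-EQ-b_n|\le\ell^C\big(p^2/n+p^2\varepsilon^3\big).$$

**Theorem 3.3.** *Let $n\to\infty$ under (A1)–(A4), and put $\mathcal K_n=\sup_t|\Pr(W\le t)-\Pr(Q\le t)|$.*

1. *If $p^2/n\to0$, then $\mathcal K_n\to0$.*
2. *Suppose the $\beta_{jk}$ have a common sign and are bounded away from zero. Then $\mathcal K_n\to0$ only if $p^2/n\to0$, and $\mathcal K_n\to1$ if $p^2/n\to\infty$.*
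3. *Suppose all sources have the same fixed distribution and nonlinearity, with constants $\alpha$ and $\beta$. If $p^2/n\to\tau\in(0,\infty)$, then*
$$(W-EQ)/p\to_dN\big(\beta\tau/6,\ 4\alpha^2+2\alpha+1\big).$$

**Remark 3.1.** By Theorems 3.1 and 3.2, the explicit approximation of $W$ by $Q+b_n$ is valid whenever $\ell^Cp^{5/3}/n\to0$.

### 3.3 An example

For uniform sources and *pow3* we have $\phi(t)=(5t^3-9t)/6$, so that
$$\alpha=\tfrac37,\qquad\omega=5,\qquad\xi=-\tfrac37,\qquad\eta=\tfrac{76}{49},\qquad\beta=\tfrac{1514}{49}.$$
The classical law is then valid exactly when $p^2/n\to0$. If $p^2/n\to\tau$, it is off by about $3.2\tau$ standard deviations. For symmetric binary sources and odd $g$ all five constants vanish, so some condition on the $\beta_{jk}$ is natural in part 2 of Theorem 3.3.

## 4 Summary

For deflation-based FastICA, the linear expansion and the centered law of the minimum distance index remain valid up to almost linear dimension. The uncentered law generally fails once $p$ is of order $\sqrt n$. Theorem 3.1 also holds for a solution of the symmetric FastICA equations; see Remark A.1.

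We use more moments and smoothness than are needed for fixed $p$, and we have not optimized the exponents. As in INOO, the results concern the solution near the true value. Finding it from an arbitrary starting point is a separate problem, and Auddy and Yuan (2023) give evidence that it is hard when $n$ is much smaller than $p^2$.

## Appendix

### Auxiliary results

By equivariance we take $\Omega=I_p$. We write $a\lesssim b$ or $a=O_\ell(b)$ for $|a|\le\ell^Cb$. The constant $C_0$ is chosen last, so every $\ell^C\varepsilon$ that occurs is at most $1/\ell$.

Replace $z_k$ by the standardized version of $z_k1\{|z_k|\le K\}$. Outside an event of probability $n^{-38}$, this transforms each column of the sample by an affine map with coefficients within $O(n^{-20})$ of those of the identity. The gain matrix of each solution is then multiplied by a diagonal matrix $I_p+O(n^{-20})$. By Cauchy–Schwarz, the constants $\mu_k,\lambda_k,\delta_k,\alpha_k,\omega_k,\xi_k,\eta_k$ change by $O(n^{-20})$. Hence $W$, $EW$, $\Lambda$, $b_n$ and the weights of $Q$ change by $O(n^{-15})$. This is harmless, also for Kolmogorov distances by (13) below. We may thus assume $|z_k|\le2K$, provided we prove uniqueness with $2c_0$ in place of $c_0$.

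Let $Z$ be the $n\times p$ sample matrix, with rows $Z_i$ (written as columns) and mean $\bar Z$. Put $H=I_n-11^T/n$, $\nu=P_n-P$ and $h_p=0$. The function $h$ acts on the $k$th coordinate or column by $h_k$. In integrals against $P$ or $\nu$, data-dependent coefficients are held fixed.

All exceptional probabilities $\pi$ below lie between $\pi_0=e^{-\log^3n}$ and $\sqrt{\pi_0}$. All statistics whose expectations we take are bounded by $n^C$. Exceptional events are therefore negligible in expectations.

By a *form* we mean $a^T(1,z^T,h(z)^T)^T$ with $\|a\|\le2$.

**Lemma A.1.** *Let $\mathcal F$ be a nonrandom class of functions with $|f|\lesssim1$ that has an $n^{-3}$-net of size $n^{Cp}$ in supremum norm on the support of $z$. Outside probability $\pi_0$, we have $\nu[fvv']\lesssim\varepsilon$ for all $f\in\mathcal F$ and all forms $v,v'$.*

*Proof.* By Hoeffding's lemma, forms are sub-Gaussian with parameter $\ell^C$. So $fvv'$ is sub-exponential. Apply Bernstein's inequality and a union bound over nets for $f$, $v$ and $v'$. ∎

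We use $f=1$, $f=h_k'(v)$, and products of a derivative of $h_k(z_k)$ with at most two forms. Forms inside $f$ are clipped at level $\ell^C$. If such a form is $\lesssim1$ on the sample, clipping leaves $P_n$ unchanged, and it changes integrals against $P$ by less than $n^{-10}$. No clipping is needed in $h_k'(v)$ when $g_k'$ is bounded.

In particular, $\|Z\|_{op}$ and $\|h(Z)\|_{op}$ are $\lesssim\sqrt n$. Since $Eh_k'=0$, we also get, for every $k$,
$$\Big\|\frac1n\sum_ih_k'(Z_{ik})(Z_i-\bar Z)(1,Z_i^T)\ \text{ with row $k$ deleted}\Big\|_{op}\lesssim\varepsilon.\tag{5}$$

Let $Z'$ be an independent copy of $Z$. For $a=(i,m)$ and a matrix-valued statistic $X$, let $D_aX$ be the change in $X$ when $Z_{im}$ is replaced by $Z'_{im}$. For an $n\times p$ array $w$ put $\dot X=\sum_aw_aD_aX$.

The letter $J$ denotes either $\{1,\dots,n\}$, with $\kappa_J=1$, or a singleton, with $\kappa_J=\varepsilon$. Let $L_J(X)$ be the maximum of $\|\dot X\|$ over unit arrays $w$ supported on the rows $J$. Put $L=L_{\{1,\dots,n\}}$ and
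$$N(X)=\|X\|_{op}+\sqrt p\,\max_JL_J(X)/\kappa_J .$$
By duality, $\sum_a\langle A,D_aX\rangle^2\le\|A\|^2L(X)^2$. Both $\sqrt{|J|}$ and the operator norms of the rows $J$ of $Z$, $HZ$ and $h(Z)$ are $\lesssim\sqrt n\,\kappa_J$. Direct differencing and Lemma A.1 therefore give
$$N(\bar Z),\ N(\nu[h]),\ N(\nu[zz^T]),\ N(\nu[hz^T])\lesssim\varepsilon.\tag{6}$$

**Lemma A.2.** *If $X$ has $s$ columns, then*
$$L_J(XY)\le L_J(X)\|Y\|_{op}+\|X\|_{op}L_J(Y)+\sqrt s\,L_J(X)L_J(Y).$$
*Hence $N(XY)\le N(X)N(Y)$ if $s\le p$.*

*Proof.* We have $D_a(XY)=(D_aX)Y+XD_aY+D_aXD_aY$. Let $\mathcal X$ and $\mathcal Y$ have columns $\mathrm{vec}\,D_aX$ and $\mathrm{vec}\,D_aY$, for $a$ in the rows $J$. Then $\sum_aw_aD_aXD_aY$ is a partial trace of $\mathcal X\,\mathrm{diag}(w)\mathcal Y^T$ over an index with $s$ values. That matrix has norm at most $L_J(X)L_J(Y)$, and Cauchy–Schwarz gives the factor $\sqrt s$. ∎

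**Lemma A.3.** *Let $X$ be an $r\times s$ statistic with rows $X_i$, where $r,s\le n$, and let $v\ge n^{-C}$. Suppose that $\sqrt s\,L(X)\le v$ and $\sqrt r\max_iL(X_i)\le v$ outside probability $\pi$. Then $\|X-EX\|_{op}\lesssim v$ outside probability $3n^2\pi$.*

*Proof.* The hypotheses bound both $\sum_aD_aXD_aX^T$ and $\sum_aD_aX^TD_aX$ by $v^2I$. Theorem 4.2 of Paulin, Mackey and Tropp (2016) states that, for a centered Hermitian function $\tilde X$ of independent variables and an integer $q\geq1$,
$$E\,\mathrm{tr}\,\tilde X^{2q}\le(4q-2)^q\,E\,\mathrm{tr}\Big(\tfrac12\sum_aE[(D_a\tilde X)^2\mid Z]\Big)^q.$$
Apply this to the Hermitian dilation of $X-EX$ with $q=\lceil\log n\rceil$. By Jensen's inequality and $\pi n^{Cq}\le v^{2q}$, the variable $f=\|X-EX\|_{op}$ has mean and median at most $Cv\sqrt{\log n}$.

For the tail we follow Boucheron, Lugosi and Massart (2013, Section 3.6). Testing against the leading singular vectors of $X-EX$ gives $\sum_a(D_af)_-^2\le v^2$ outside probability $\pi$. Apply the Efron–Stein inequality $\mathrm{Var}\,\tilde f\le E\sum_a(D_a\tilde f)_-^2$ to $f$ clipped to $[t,t+4v]$, where $t$ is at least the median. This gives
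$$8\Pr(f\ge t+4v)\le\Pr(f>t)+16np\,\pi .$$
Iterate $\lceil\log^3n\rceil$ times. ∎

For a $p\times p$ matrix $\Delta$ define
$$Y=HZ(I_p+\Delta)^T,\qquad U=Y-Z,\qquad V=h(Y)-h(Z),\qquad B=n^{-1}V^THZ .$$

**Lemma A.4.** *Let the statistic $\Delta$ be invariant under permutations of the observations, and let $N(\Delta)\le\rho$ outside probability $\pi$, where $n^{-2}\le\rho\le\ell^{-C}$. Outside probability $n^C\pi$:*

1. *the entries of $HZ\Delta^T$ are $\lesssim\rho$;*
2. *if $\rho\ge\varepsilon$, then $\max|U_{ik}|\lesssim\rho$, $N(B)\lesssim\rho$ and $N(\mathrm{off}\,B)\lesssim\rho^2$.*

*Proof.* Lemma A.2 gives $L(\Delta(Z_i-\bar Z))\lesssim\rho$. These vectors are exchangeable and sum to zero, so they have mean zero. Lemma A.3, applied to each entry, proves part 1.

Now let $\rho\ge\varepsilon$. Since $U_i=\Delta(Z_i-\bar Z)-\bar Z$, we get $L(U_i)\lesssim\rho$ and $U_{ik}\lesssim\rho$. Fix a unit array $w$ supported on the rows $J$.

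*Differences of $U$.* We have
$$\dot U=Z\dot\Delta^T+1c^T+R_1,$$
where
$$R_1=\dot Z\Delta^T+\sum_aw_aD_aZ\,D_a\Delta^T,\qquad c=-\dot\Delta\bar Z-n^{-1}(R_1+\dot Z)^T1 .$$
The matrix $R_1$ is supported on the rows $J$. Its $i$th row has norm at most $\|\dot Z_i\|(\|\Delta\|_{op}+\sqrt pL(\Delta))$. Hence
$$\|R_1\|\lesssim\rho,\qquad\|\dot\Delta\|+\|c\|\lesssim\kappa_J\rho/\sqrt p,\qquad L_J(U)\lesssim\kappa_J\rho/\varepsilon.$$
In particular, $\|D_aU\|\lesssim\rho$ for every $a$.

*Differences of $V$.* By Taylor's formula,
$$D_aV_{ik}=h_k'(Y_{ik})D_aU_{ik}+r_{ik,a}+1\{a=(i,k)\}O_\ell(\rho),\qquad r_{ik,a}\lesssim(D_aU_{ik})^2.\tag{7}$$
The $np\times np$ matrix $r$ has absolute row sums $\lesssim L(U_i)^2$ and absolute column sums $\lesssim\|D_aU\|^2$. So $\|r\|_{op}\lesssim\rho^2$ by Schur's test. Also $h_k'(Y_{ik})=h_k'(Z_{ik})+O_\ell(\rho)$. With $\odot$ denoting the entrywise product, it follows that
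$$\dot V=h'(Z)\odot(Z\dot\Delta^T+1c^T)+R_2+R_3,\tag{8}$$
where $R_2$ is supported on the rows $J$, $\|R_2\|\lesssim\rho$ and $\|R_3\|\lesssim\kappa_J\rho^2/\varepsilon$.

By (7), $L(V_i)\lesssim\rho$ and $L(V)\lesssim\rho/\varepsilon$. Lemma A.3 gives $\|V-EV\|_{op}\lesssim\sqrt n\rho$. The rows of $EV$ are equal, so $\|HV\|_{op}\lesssim\sqrt n\rho$ and $\|B\|_{op}\lesssim\rho$. Each single row of $HV$ has norm $\lesssim\sqrt p\rho$.

*Differences of $B$.* We have
$$n\dot B=\dot V^THZ+(HV)^T\dot Z+\sum_{i\in J}\sum_m\dot Z_{im}\,D_{im}(V_i-\bar V)\,e_m^T .$$
The second term has norm $\lesssim\sqrt n\kappa_J\rho$. So has the third, because its $i$th summand has norm $\lesssim\rho\|\dot Z_i\|$.

Insert (8) into the first term. Then $R_2$ contributes $O_\ell(\sqrt n\kappa_J\rho)$ and $R_3$ contributes $O_\ell(\sqrt n\kappa_J\rho^2/\varepsilon)$. The leading part of (8) contributes $O_\ell(n\kappa_J\rho/\sqrt p)$. By (5), applied row by row, its off-diagonal contribution is smaller by a factor $\varepsilon$. Thus
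$$\sqrt p\,L_J(B)\lesssim\kappa_J\rho,\qquad\sqrt p\,L_J(\mathrm{off}\,B)\lesssim\kappa_J\rho^2 .$$

*The mean of $B$.* By Lemma A.3, it remains to show that $\|\mathrm{off}\,EB\|_{op}\lesssim\rho^2$. We have
$$EB=E[V_1Z_1^T]-E[(\bar V-E\bar V)\bar Z^T],$$
and the last term has norm $\lesssim\rho\varepsilon$. With $\zeta=Z_1'-Z_1$, exchangeability gives $E[V_{1k}Z_{1l}]=\frac12E[\zeta_lD_{1l}V_{1k}]$.

Since $L_{\{1\}}(\Delta)\lesssim\varepsilon\rho/\sqrt p$, the matrix $(D_{1l}U_{1k})_{k,l}$ equals $\Delta\,\mathrm{diag}(\zeta)$ up to operator norm $O_\ell(\rho^2)$. By (7), up to an error of the same order,
$$\mathrm{off}\,E[V_1Z_1^T]=\tfrac12\,\mathrm{off}\,E\big[\mathrm{diag}(h'(Z_1))\,\Delta\,\mathrm{diag}(\zeta)^2\big].$$
Let $\Delta^-=E[\Delta\mid Z_2,\dots,Z_n]$. The Efron–Stein inequality gives $E\|\Delta-\Delta^-\|^2\lesssim\varepsilon^2\rho^2$, so we may replace $\Delta$ by $\Delta^-$. The entry $(k,l)$, $k\ne l$, then has the factor $Eh_k'=0$. ∎

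### The Proof of Theorem 2.1

*Existence.* Write $\hat G=I_p+\Delta$ and put
$$S_0=\nu[zz^T]-\bar Z\bar Z^T,\qquad B_0=\nu[hz^T]-\nu[h]\bar Z^T,$$
$$A_1=S_0+\Delta S_0+S_0\Delta^T+\Delta(I_p+S_0)\Delta^T,\qquad A_2=B_0+B+(B_0+B)\Delta^T .$$
In (2) we may replace $g_k$ by $h_k$. With $\mathrm{up}$ denoting the strictly upper triangular part, the equations become $\Delta+\Delta^T+A_1=0$ and $\mathrm{up}(\Delta^T+A_2)=0$. Equivalently,
$$\Delta=\Phi(\Delta):=\mathrm{up}(A_2-A_1)-\mathrm{up}(A_2)^T-\tfrac12\mathrm{diag}(A_1).\tag{9}$$

A dyadic block decomposition gives $\|\mathrm{up}\,X\|_{op}\le\lceil\log_2p\rceil\|X\|_{op}$, so $N(\mathrm{up}\,X)\lesssim N(X)$. By (6) we can fix $\rho=\ell^C\varepsilon$ with $N(\Lambda)\le\rho/2$. If $\Delta$ is as in Lemma A.4, then that lemma, Lemma A.2 and (6) give
$$N(\Phi(\Delta)-\Lambda)\lesssim\rho^2,\qquad\text{and hence}\quad N(\Phi(\Delta))\le\rho .$$

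Let $\Delta_0=0$. Let $\Delta_{t+1}=\Phi(\Delta_t)$ if this has operator norm at most $1/2$, and $\Delta_{t+1}=0$ otherwise. When $N(\Phi(\Delta_t))\le\rho$, the cutoff is inactive for $Z$ and for all its one-entry modifications. Put $T=\lceil22\log_2n\rceil$. By induction, outside probability $n^{CT}\pi_0\le\sqrt{\pi_0}$,
$$N(\Delta_t)\le\rho,\qquad N(\Delta_t-\Lambda)\lesssim\varepsilon^2\qquad(1\le t\le T).\tag{10}$$

Consider the set of $\Delta$ for which $\|\Delta\|_{op}$, $\max|U_{ik}|$ and $\|B\|_{op}$ are at most $\ell^C\varepsilon$. By Lemma A.4 we can choose $C$ so that it contains the iterates and the Frobenius ball of radius $n^{-20}$ about $\Delta_T$. For $\Delta$ and $\Delta'$ in this set,
$$V-V'=(h'(Z)+O_\ell(\varepsilon))\odot HZ(\Delta-\Delta')^T .$$
Thus $\|B-B'\|\lesssim\|\Delta-\Delta'\|$, and (5) gives $\|\mathrm{off}(B-B')\|\lesssim\varepsilon\|\Delta-\Delta'\|$.

It follows that $\|\Phi(\Delta)-\Phi(\Delta')\|\le\frac12\|\Delta-\Delta'\|$ on this set, and so $\|\Phi(\Delta_T)-\Delta_T\|\le n^{-21}$. By Banach's theorem, (9) has a solution $\hat\Delta$ with
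$$\|\hat\Delta-\Delta_T\|\le n^{-20}.\tag{11}$$
This solution is regular, and (10) gives the two operator norm bounds. For the last claim, put $\mathcal B=E(\Delta_T-\Lambda)$ and apply Lemma A.3 to $\langle A,\Delta_T-\Lambda\rangle$. For this statistic, $L\lesssim\varepsilon^2/\sqrt p=\varepsilon/\sqrt n$.

*Uniqueness.* Put $\theta=c_0+\ell^C\varepsilon$. Suppose two regular solutions share their first $k-1$ rows, where $k<p$. Let $\gamma,\gamma'$ be their $k$th rows and $y,y'$ the corresponding components.

Let $\tilde y$ be a convex combination of $z_k$, $y$ and $y'$. Lemma A.1, (A1), (A2) and Rosenthal's inequality give
$$P_n[h_k'(\tilde y)vv']=P[h_k'(z_k)vv']+O(\theta)\tag{12}$$
for all forms $v,v'$ that are affine in $z$. Here the implied constant does not involve $\ell$. Integrating from $z_k$ to $y$ and to $y'$ shows that $m=P_n[h_k(y)y]$ and $m'=P_n[h_k(y')y']$ are both $1+O(\theta)$.

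For both solutions the last $p-k+1$ components span the same space, and it contains $v=y-y'=u^T(z-\bar Z)$, where $u=\gamma-\gamma'$. By (2), $P_n[h_k(y)v]=mP_n[yv]$, and similarly for $y'$. Hence
$$\int_0^1P_n[h_k'(y'+tv)v^2]\,dt=\tfrac12(m+m')P_nv^2=(1+O(\theta))\|u\|^2 .$$
The identity $u^T(I_p+S_0)(\gamma+\gamma')=0$ gives $u_k=O(\theta)\|u\|$. Since $Eh_k'=0$, (12) shows that the left side is $O(\theta)\|u\|^2$. For small $c_0$ this forces $u=0$.

By induction the first $p-1$ rows agree. The last row is then determined up to sign, and regularity fixes the sign. ∎

### The Proof of Theorem 3.1

Lemma 4.1 of INOO states that
$$(p-1)\hat D^2=p-\max_\sigma\sum_k\frac{\hat G_{k\sigma(k)}^2}{\sum_l\hat G_{kl}^2},$$
where the maximum is over permutations. For our solution the identity is optimal. Thus $W=nF(\hat\Delta)$, where
$$F(\Delta)=\sum_k\frac{r_k}{r_k+(1+\Delta_{kk})^2},\qquad r_k=\sum_{l\ne k}\Delta_{kl}^2 .$$
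Write $F(\Delta)=\|\mathrm{off}\,\Delta\|^2+F_*(\Delta)$ and
$$\Xi=F(\Delta_T)-\|\mathrm{off}\,\Lambda\|^2=\mathrm{tr}\big[\mathrm{off}(\Delta_T-\Lambda)(\Delta_T+\Lambda)^T\big]+F_*(\Delta_T).$$
Since $L(\mathrm{tr}\,X)\le N(X)$, the first term has $L\lesssim\varepsilon^3$ by (10) and Lemma A.2.

The function $F_*$ is a sum over rows, and each summand vanishes to third order. For $\|\Delta\|_{op}\lesssim\varepsilon$, its gradient has norm $\lesssim\sqrt p\varepsilon^2$ and its Hessian has operator norm $\lesssim\varepsilon$. By (10), $L(\Delta_T)\lesssim\varepsilon/\sqrt p$ and $\|D_a\Delta_T\|\lesssim\varepsilon^2/\sqrt p$. Hence
$$L(F_*(\Delta_T))\lesssim\varepsilon^3+\sqrt{np}\,\varepsilon^5/p\lesssim\varepsilon^3 .$$
Lemma A.3 gives $n(\Xi-E\Xi)\lesssim p\varepsilon$. Together with (11) and $nE\|\mathrm{off}\,\Lambda\|^2=EQ$, this proves (3).

For (4), first note that $Q$ contains $\binom p2$ independent $\chi^2_1$ variables with weights at least one. For $p\ge4$, Fourier inversion bounds its density by $C/p$. For $p\le3$ we use one of these variables. In both cases,
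$$\sup_t\Pr(t\le Q\le t+sp)\le C\sqrt s\qquad(s>0).\tag{13}$$

Put $\Psi_i=\mathrm{off}\,\psi(Z_i)$. Then
$$\frac{n\|\mathrm{off}\,\Lambda\|^2}p=\frac1{np}\sum_i\|\Psi_i\|^2+\frac1{np}\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle .$$
If the $\Psi_i$ are replaced by Gaussian arrays with the same covariance, this variable has the law of $Q/p$. In both cases the first term has mean $EQ/p$. Its variance is $O(\varepsilon^2)$, because disjoint pairs $\{k,l\}$ give independent summands.

In the second term we replace the $\Psi_i$ one at a time. It is affine in $\Psi_i$, with linear part $2\langle\Psi_i,A\rangle/(np)$, where $A$ is the sum of the other arrays. Burkholder's inequality, applied in the larger and then in the smaller index, gives $E[\langle\Psi_i,A\rangle^4\mid A]\le C\|A\|^4$. Also $E\|A\|^4\le Cn^2p^4$. The first two moments match, so the expectation of a test function $f$ changes in total by at most $C\|f'''\|_\infty n^{-1/2}$.

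Smooth the indicator of a half-line at scale $s$. By (3) and (13), the left side of (4) is at most
$$\ell^C\varepsilon/s+Cn^{-1/2}s^{-3}+C\sqrt s .$$
Take $s=\varepsilon^{2/7}$. ∎

**Remark A.1.** Assume (A1) and (A3) also for $k=p$, define $h_p$ like the other $h_k$, and put $a_k=|\lambda_k-\delta_k|$. Symmetric FastICA with signs $\mathrm{sign}(\lambda_k-\delta_k)$ replaces the last equations in (2) by $a_kP_n[h_k(y_k)y_l]=a_lP_n[h_l(y_l)y_k]$. Then (9) becomes
$$\Phi=\Pi\odot(A_2-A_1)-(\Pi\odot A_2)^T,\qquad\Pi_{kl}=\frac{a_k}{a_k+a_l}=a_k\int_0^\infty e^{-ta_k}e^{-ta_l}\,dt .$$
The integral shows that entrywise multiplication by $\Pi$ is bounded in operator norm, so the existence proof applies. Now $\psi_{kl}=\Pi_{kl}\phi_kz_l+\Pi_{lk}h_lz_k$. Since $\psi_{kl}+\psi_{lk}=z_kz_l$, every pair gives a weight at least $1/2$ in the corresponding $Q$. The proof of Theorem 3.1 therefore applies to the solution so constructed.

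### The Proof of Theorem 3.2

**Step 1: expansion.** Put $z_0=1$ and $\Theta=(-\hat G\bar Z,\hat\Delta)$, so that $y_k=z_k+u_k$ with $u_k=\sum_{r=0}^p\Theta_{kr}z_r$. For $a<b$, attach the equations
$$P_ny_a=0,\quad\tfrac12P_n(y_a^2-1)=0,\quad P_n[\phi_a(y_a)y_b]=0,\quad P_n[h_a(y_a)y_b]=0$$
to the entries $(a,0)$, $(a,a)$, $(a,b)$ and $(b,a)$; the first two are imposed for all $a\le p$. With $P$ in place of $P_n$, they hold at $\Theta=0$ and their derivative there is the identity.

Let $t\Theta^1+t^2\Theta^2+t^3\Theta^3+\cdots$ be the formal solution for $P+t\nu$. Then $\Theta^1=(-\bar Z,\Lambda)$. Let $u^1$ be the corresponding part of $u$. For the entry attached to $f\in\{\phi_a,h_a\}$, with $f$ evaluated at $z_a$,
$$\begin{aligned}
-\Theta^2&=\nu[f'u^1_az_b+fu^1_b]+P[f'u^1_au^1_b+\tfrac12f''(u^1_a)^2z_b],\\
-\Theta^3&=\textstyle\sum_{r=0}^p(\Theta^2_{ar}X_r+\Theta^2_{br}X'_r)+\mathcal Z,
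\end{aligned}\tag{14}$$
where
$$\begin{aligned}
X_r&=\nu[f'z_rz_b]+P[f'z_ru^1_b+f''z_ru^1_az_b],\qquad X'_r=\nu[fz_r]+P[f'u^1_az_r],\\
\mathcal Z&=\nu[f'u^1_au^1_b+\tfrac12f''(u^1_a)^2z_b]+P[\tfrac12f''(u^1_a)^2u^1_b+\tfrac16f'''(u^1_a)^3z_b].
\end{aligned}$$

We claim that
$$\|\Theta^j\|\lesssim\sqrt p\,\varepsilon^j\quad(j\le3),\qquad\|\Theta-\Theta^1-\Theta^2-\Theta^3\|\lesssim\sqrt p\,\varepsilon^4.\tag{15}$$
Put $R=\Theta-\Theta^1$. By (10), (11) and part 1 of Lemma A.4, both $\|\Theta^1\|_{op}$ and the sample values of $u^1_k$ are $\lesssim\varepsilon$. Likewise, $\|R\|_{op}$ and the sample values of $u_k-u_k^1$ are $\lesssim\varepsilon^2$.

Expand $f(y_a)$ to third order. The remainder contributes $O_\ell(\sqrt p\varepsilon^4)$ in Frobenius norm. Give weight one to $\nu$ and $u^1$, and weight two to $u-u^1$. For each $a$, Lemma A.1 bounds the vector of integrals against $z_0,\dots,z_p$. The factor with index $b$ then acts on this vector through the identity, $\Theta^1$ or $R$. So every term of weight $j$ has Frobenius norm $\lesssim\sqrt p\varepsilon^j$. The equations for $(a,0)$ and $(a,a)$ are polynomial and are bounded in the same way. Therefore
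$$R=\Theta^2+\mathcal M(R)-\mathcal Z+O_\ell(\sqrt p\varepsilon^4),$$
where $\mathcal M$ is the linear map for which (14) reads $\Theta^3=\mathcal M(\Theta^2)-\mathcal Z$.

This map has norm $\lesssim\varepsilon$ with respect to the Frobenius norm. For the terms $X_r$, this follows row by row from Lemma A.1. For the terms $X'_r$, the matrix with entries $X'_r$, indexed by $(a,r)$, has operator norm $\lesssim\varepsilon$. Indeed, Lemma A.1 handles $\nu[fz_r]$, while $P[f'u_a^1z_r]=Ef'\,\Theta^1_{ar}$ except for $r\in\{0,a\}$, where it is $\lesssim n^{-1/2}$. Substituting the equation for $R$ into itself proves (15).

Next,
$$F(\hat\Delta)=\sum_k\big(r_k-2r_k\hat\Delta_{kk}+3r_k\hat\Delta_{kk}^2-r_k^2\big)+O_\ell(p\varepsilon^5).$$
The rows of $\Theta^1$ and $R$ have norms $\lesssim\varepsilon$ and $\lesssim\varepsilon^2$. Hence (15) gives
$$F(\hat\Delta)=\|\mathrm{off}\,\Lambda\|^2+F_3+F_4+O_\ell(p\varepsilon^5),$$
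where $F_j$ is homogeneous of degree $j$ in $\nu$.

**Step 2: reduction to triples.** The polynomials $F_3$ and $F_4$ are sums of monomials in factors $\nu q$, with coefficients $\lesssim1$. Call the source indices in a monomial its *labels*. Under $P$, a label other than $a$ and $b$ must occur at least twice in (14). So $\Theta^2$ adds at most one label to those of its entry, and $\Theta^3$ adds at most two. Thus monomials of $F_3$ have at most three labels, and those of $F_4$ have at most four. Each set of labels carries a bounded number of monomials.

Write $[X,X']=n\,\mathrm{Cov}(X,X')$. A product of three factors has expectation $n^{-2}$ times the third central moment. A product of four has expectation $n^{-2}$ times the sum over pairings of products of brackets, plus $O_\ell(n^{-3})$. These remainders total $O_\ell(p^4/n^3)$, and monomials with at most two labels total $O_\ell(p^2/n^2)$.

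Say that $\nu q$ is *centered in $m$* if $q$ integrates to zero over $z_m$. Its bracket with any factor not containing $m$ is then zero. Write $d_{kl}=\Lambda_{kl}$, and let $\Theta^2_{\cdot|m}$ be the part of an entry that has the extra label $m$. For the entry attached to $f$,
$$-\Theta^2_{\cdot|m}=d_{am}\,\nu[f'z_mz_b]+d_{bm}\,\nu[fz_m]+Ef'\,d_{am}d_{bm}.\tag{16}$$
Also
$$\Theta^2_{a0|m}=-d_{am}\nu[z_m],\qquad\Theta^2_{aa|m}=-d_{am}\nu[z_az_m]-\tfrac12d_{am}^2 .$$
In each monomial of (16) and of $\Theta^2_{a0|m}$, the two factors are centered in $m$ and have bracket zero. So these terms contribute only if $m$ occurs in another factor.

This removes all four-label pairings except those from $\mathcal Z$. There, two factors $d$ with different extra labels would both have to be paired with the single remaining factor that contains these labels, which is impossible. Only triples of labels remain. It suffices to show that the triple $j<k<l$ contributes $n^{-2}\beta_{jk}$.

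**Step 3: one triple.** Rename the labels $1<2<3$. For $\{a,b,m\}=\{1,2,3\}$ put
$$s_{ab}=\nu[z_az_b],\qquad t_{ab}=\nu[\phi_az_b],\qquad w_a=\nu[(\phi_a'-1)z_bz_m].$$
The distinct variables $s$ and $t$ are uncorrelated with each other and with the $w$. Their brackets with themselves are $1$ for $s_{ab}$, $\alpha_a$ for $t_{ab}$ and $\omega_a$ for $w_a$. For $a<b$ we have $d_{ab}=-t_{ab}$ and $d_{ba}=t_{ab}-s_{ab}$. Put
$$v_{am}=[d_{am},d_{am}],\qquad\tau_{am}=nE\,\Theta^2_{aa|m}=1_{m<a}-v_{am}/2 .$$
Formula (16) becomes
$$\begin{array}{ll}
\Theta^2_{12|3}=t_{13}(s_{23}+w_1),&\Theta^2_{21|3}=-t_{13}w_1-t_{23}d_{31},\\
\Theta^2_{13|2}=t_{12}(s_{23}+w_1),&\Theta^2_{31|2}=-t_{12}w_1+d_{32}d_{21},\\
\Theta^2_{23|1}=-d_{21}(t_{13}+w_2)-d_{31}t_{21},\quad&\Theta^2_{32|1}=d_{21}w_2-d_{31}(s_{12}-t_{21}).
\end{array}$$
There are four contributions, each to be multiplied by $n^{-2}$.

*(a) The squares of these six terms* give
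$$2\alpha_1+4\alpha_1\omega_1+(1+\alpha_1)(2+\alpha_1+4\alpha_2+2\omega_2).$$

*(b) The terms $-2r_k\hat\Delta_{kk}-r_k^2$.* For $\{k,l,m\}=\{1,2,3\}$, row $k$ gives
$$-2(v_{kl}\tau_{km}+v_{km}\tau_{kl}+v_{kl}v_{km}).$$
The sum over the three rows is $-4-2\alpha_1-4\alpha_2$. The term $3r_k\hat\Delta_{kk}^2$ has only two labels.

It remains to treat $2\langle\mathrm{off}\,\Theta^1,\Theta^2+\Theta^3\rangle$ over the columns $1,\dots,p$. Fix $a<b$ and the third label $m$. We integrate out, or pair off, everything except the partner of $\nu[fz_b]$. This reduces $-\Theta^2-\Theta^3$ to a linear statistic $\Upsilon_f$, and the contribution is
$$2[t_{ab},\Upsilon_\phi]+2[s_{ab}-t_{ab},\Upsilon_h].$$

*(c) The terms $r=m$ in (14).* Here $X_m=\nu[f'z_mz_b]+Ef'd_{bm}$ and $X'_m=\nu[fz_m]+Ef'd_{am}$. They are centered in $\{m,b\}$ and $\{m,a\}$ respectively, so only $\Theta^2_{am|b}X_m+\Theta^2_{bm|a}X'_m$ matters. Omitting statistics uncorrelated with $s_{ab}$ and $t_{ab}$, we get
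$$\begin{array}{c|c|c|c}
a,b,m&\Upsilon_\phi&\Upsilon_h&\text{contribution}\\\hline
1,2,3&(1+\omega_1)t_{12}&\alpha_1d_{21}-\omega_1t_{12}&4\alpha_1\omega_1-2\alpha_1^2\\
1,3,2&\omega_1t_{13}&-d_{31}-\omega_1t_{13}&4\alpha_1\omega_1+2+2\alpha_1\\
2,3,1&(1+\alpha_1)d_{32}-\alpha_1t_{23}&-d_{32}&2+4\alpha_2
\end{array}$$

*(d) The remaining terms.* Write $z=z_a$ and $v=v_{am}$. Let $\theta=E[\psi_{am}z_m\mid z_a]$, which equals $\phi_a$ for $m>a$ and $z$ for $m<a$. Let $\vartheta$ equal $0$, $\phi_a$ or $(1+\alpha_m)z$ according as $m>b$, $a<m<b$ or $m<a$. The third moments from (16) give
$$\nu\big[(-\theta f'-1_{m<b}f+Ef'\,\vartheta)z_b\big].$$
By Step 2, the only other terms left in the sum in (14) are $\Theta^2_{aa|m}X_a$ and $\Theta^2_{bb|m}X'_b$. They give
$$\tau_{am}\big(\nu[zf'z_b]+d_{ba}E[z^2f']+d_{ab}E[zf'']\big)+\tau_{bm}\big(\nu[fz_b]+Ef'd_{ab}\big).$$
In $\mathcal Z$, either two factors $d_{am}$ are paired with each other, or one factor $d_{am}$ or $d_{bm}$ is paired with the factor $\nu[\,\cdot\,]$. This gives
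$$\tfrac v2\nu[f''z_b]+d_{ba}E[\tfrac v2zf''-z\theta f']+d_{ab}E[\tfrac v2f'''-\theta f''-1_{m<b}f'].$$
With $\mathcal Lf=\frac v2(f''-zf')-1_{m>a}\phi_af'$, the sum of these three expressions is
$$\Upsilon_f=\nu[(\mathcal Lf)z_b]+d_{ba}E[z\mathcal Lf]+d_{ab}E[\mathcal L(f')]-\tfrac12v_{bm}\big(\nu[fz_b]+Ef'd_{ab}\big)+Ef'\,\nu[\vartheta z_b].$$
The first three terms together have bracket zero with $s_{ab}$. Their bracket with $t_{ab}$ is
$$E[(\phi_a+\alpha_az)\mathcal Lf-\alpha_a\mathcal L(f')].$$
This equals $\frac v2\xi_a-1_{m>a}\eta_a$ for $f=\phi_a$, and $-\alpha_a(\frac v2+1_{m>a})$ for $f(z)=z$. Since $h_a=z-\phi_a$, the contribution is
$$v_{am}(2\xi_a+\alpha_a)+1_{m>a}(2\alpha_a-4\eta_a)+2\alpha_a1_{a<m<b}-(1+\alpha_a)v_{bm}.$$
Summing over the three choices of $m$ gives
$$4\alpha_1\xi_1+2\alpha_1^2+6\alpha_1-8\eta_1+(1+\alpha_1)(2\xi_2-2\alpha_2-2).$$

The contributions (a)–(d) add up to $\beta_{12}$. For given $j<k$ there are $p-k$ choices of $l$. Multiplying by $n$ and collecting the errors from Steps 1 and 2 completes the proof. ∎

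### The Proof of Theorem 3.3

The $\beta_{jk}$ are bounded, and $\sum_{j<k<p}(p-k)=\binom p3$. By Theorem 3.2 and (A4),
$$(EW-EQ)/p=b_n/p+o(1+p^2/n),\qquad b_n/p=O(p^2/n).$$
Part 1 follows from (4) and (13).

Along any subsequence on which $p^2/n$ stays away from zero, we have $p\to\infty$. Then $Q$ is asymptotically normal by Lyapunov's theorem, and
$$\mathrm{Var}\,Q=2\sum_{k<p}(p-k)(4\alpha_k^2+2\alpha_k+1)$$
has exact order $p^2$. In part 2, $|b_n|/p$ has exact order $p^2/n$ along such a subsequence. In part 3, $b_n/p\to\beta\tau/6$. Both claims now follow from (4). ∎
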